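# Learning a Graph with an Unknown Number of Edges in the Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a graph on $n$ vertices with edge-detecting queries when its number of edges $m$ is unknown. Abasi and Bshouty gave a Las Vegas algorithm with $O(m\log n)$ queries and $O(\log^* n)$ rounds, and asked whether a constant number of rounds is enough.

We show that it is, and we determine the constant. We give a four-round Monte Carlo algorithm with error probability $1/\mathrm{poly}(n)$ and a five-round Las Vegas algorithm. Both ask $O(m\log(n^2/m))$ queries in expectation, which is optimal at every edge density. Neither can be shortened: with one round fewer, even $m^{O(1)}n^{o(1)}$ queries do not suffice.

We also determine, up to a factor $O(\log n)$, the number of queries per edge for every smaller number of rounds. It is $n^2$, $n^{2/3}$ and $n^{1/4}$ for Monte Carlo algorithms with one, two and three rounds. It is $n^2$, $n$, $n^{2/5}$ and $n^{1/5}$ for Las Vegas algorithms with one to four rounds.

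**Keywords:** Graph Learning, Edge-Detecting Queries, Round Complexity, Randomized Algorithms, Group Testing.

## 1 Introduction

A graph $G=(V,E)$ is hidden from a learner who knows only the set $V$ of its $n$ vertices. An *edge-detecting query* is a set $Q\subseteq V$, and its answer says whether some edge has both endpoints in $Q$. The learner has to find $E$. In the usual application the vertices are chemicals and a query tests a mixture for a reaction; see [ABKRS04, AA05] for this and for an application to genome sequencing. Experiments can be run in parallel, so one wants few rounds as well as few queries. The number of edges $m=|E|$ is usually not known beforehand, and this is the case we study.

Counting shows that $\Omega(m\log(n^2/m))$ queries are needed to learn graphs with at most $m$ edges. This order is attained when the number of rounds is unrestricted [J02]. For unknown $m$, Angluin and Chen [AC08] gave a five-round Las Vegas algorithm with $O(m\log n+\sqrt m\log^2 n)$ queries. Abasi and Bshouty [AB19] reduced the second term to $\sqrt m(\log^{[k]}n)\log n$, where $\log^{[k]}$ is the $k$-fold logarithm, with a number of rounds that grows with $k$. They removed the term entirely with $O(\log^* n)$ rounds. Their first open problem asks for $O(m\log n)$ queries in $O(1)$ rounds. We know of no later improvement, and [T26] still quotes the $O(\log^* n)$ bound.

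We solve this problem with the least possible number of rounds. **For the optimal expected query complexity, four rounds are necessary and sufficient for Monte Carlo algorithms, and five are necessary and sufficient for Las Vegas algorithms.** We also find the optimal exponent of $n$ for each smaller number of rounds.

Our algorithms keep the framework of [AC08, AB19]. One estimates the density at which a random query becomes positive, first for the whole graph and then for each vertex of high degree. Negative queries of these densities then eliminate the non-edges. Section 2 and Lemma 4 adapt tools from those papers.

The bottleneck is the estimation, since testing $\log n$ densities with high confidence costs $\log^2 n$ queries. In group testing, $\Theta(\log n)$ non-adaptive queries are necessary and sufficient for a constant-factor estimate with *constant* confidence [DS10, BCHHO23]. That confidence is too low here, because there is no spare round in which to repair a mistake. We use three ingredients instead.

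1. With $O(\log n)$ queries, the density can be estimated with *high* confidence, up to a polynomial in its own value.
2. Random partitions find the high-degree vertices so cheaply that this crude estimate is enough.
3. Another $O(\log n)$ queries, asked before those vertices are known, bound the search range of every vertex. The expected cost of searching these ranges can be charged to the degrees.

The lower bounds use the principle that a learner can spend only what the sparsest plausible target allows. Chakrabarty, Dudeja and Saulpic [CDS26] use this principle for learning partitions with pair queries. Shielding the centre of a star with additional edges is an idea from the lower bounds of [AB19]. A planted clique is a known way to make large queries useless; see for example [AL26]. We nest these devices so that each layer costs the learner one round.

The two tables below collect the results. MC and LV stand for Monte Carlo and Las Vegas.

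### 1.1 Results for Optimal and Near-Optimal Query Complexity

| | Type | Rounds | Queries |
|---|---|---|---|
| [AC08] | LV | $5$ | $m\log n+\sqrt m\log^2n$ |
| [AB19], constant $k$ | LV | $O(1)$ | $m\log n+\sqrt m(\log^{[k]}n)\log n$ |
| [AB19] | LV | $O(\log^*n)$ | $m\log n$ |
| Theorem 1 | MC | $4$ | $m\log(n^2/m)$ |
| Theorem 1 | LV | $5$ | $m\log(n^2/m)$ |

With one more round, the bound $O(m\log n)$ holds with high probability as well as in expectation (Theorem 2).

### 1.2 Results for Each Number of Rounds

Each entry is the least $F=F(n)$ for which some algorithm asks at most $F\cdot(m+1)$ expected queries on every graph.

| Rounds | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| MC | $n^2$ | $n^{2/3}$ | $n^{1/4}$ | $\log n$ | $\log n$ |
| LV | $n^2$ | $n$ | $n^{2/5}$ | $n^{1/5}$ | $\log n$ |

The entries $n^2$ and $\log n$ are tight up to a constant factor. The others are lower bounds (Theorems 3 and 4) that are attained up to a factor $O(\log n)$ (Theorem 6).

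## 2 Definitions and Preliminary Results

The target $G$ is a simple graph on $V=[n]$ with $m$ edges, and $d_v$ is the degree of $v$. We assume that $n$ is large and put $L=\lceil\log n\rceil$, with logarithms to base 2. A query is answered NO if it is an independent set, and YES otherwise.

An *$r$-round algorithm* always stops after at most $r$ rounds. The queries of a round depend only on the random seed and on the answers from earlier rounds. A *Monte Carlo* algorithm errs with probability at most $1/3$ on each target. A *Las Vegas* algorithm never errs.

We write *w.h.p.* for "with probability at least $1-n^{-c}$", where $c\ge4$ is any constant fixed in advance. The procedures use an integer constant $C$ that is large enough in terms of $c$. This also covers union bounds over polynomially many events. Each call to a procedure uses fresh randomness.

All our algorithms add the query $V$ to the first round and stop if it is answered NO. In analysing them we therefore assume $m\ge1$.

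### 2.1 Preliminary Results for Random Queries

For real $x\ge1$, let $R_x$ contain each vertex independently with probability $1/x$. For $A\subseteq V$ with $|A|\le1$, let
$$N_A(x)=\Pr[A\cup R_x\text{ is independent}].$$
This is a monotone polynomial in $1/x$, with $N_A(1)=0$ and $N_A(x)\to1$ as $x\to\infty$. So there is a unique $s_A>1$ with $N_A(s_A)=1/2$. We call $s_A$ the *scale* of $A$, and write $s=s_\emptyset$, $s_v=s_{\{v\}}$ and $N_v=N_{\{v\}}$. In the notation of [AB19], $s=1/p_*$.

**Lemma 1.** *For every $x\ge1$,*
$$N_A(x)\le2^{-\lfloor s_A/x\rfloor}\qquad\text{and}\qquad1-N_A(x)\le 2s_A/x.$$

*Proof.* The union of $k$ independent copies of $R_{kx}$ contains each vertex independently with probability at most $1/x$. If this union together with $A$ is independent, then so is each copy together with $A$. Hence $N_A(x)\le N_A(kx)^k$ for every integer $k\ge1$.

The first inequality is trivial if $x>s_A$. Otherwise it follows by taking $k=\lfloor s_A/x\rfloor$.

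For the second we may assume $x\ge2s_A$. Take $k=\lfloor x/s_A\rfloor\ge x/(2s_A)$. Then $1/2=N_A(s_A)\le N_A(ks_A)^k\le N_A(x)^k$, so $1-N_A(x)\le1-2^{-1/k}\le1/k$. ∎

Call a vertex $v$ *heavy* if $s_v>12s$. This depends only on $G$.

**Lemma 2.**

1. *$s^2\le2m$, and $s\le s_v\le\min(2n,\,4s+2d_v)$ for every $v$.*
2. *$\sum_{v\text{ heavy}}s_v\le6m$.*
3. *$m\le4sn$.*

*Proof.* A union bound gives $1/2=1-N_\emptyset(s)\le m/s^2$. Since $N_v\le N_\emptyset$, we have $s\le s_v$. If $\{v\}\cup R_x$ is not independent, then $R_x$ is non-empty, and it contains an edge or a neighbour of $v$. So by Lemma 1,
$$1-N_v(x)\le\min(n,\,2s+d_v)/x.$$
Taking $x=s_v$ proves item 1.

For heavy $v$ we get $2d_v\ge s_v-4s\ge2s_v/3$. Summing $s_v\le3d_v$ proves item 2.

Suppose that at least $4s$ vertices have degree at least $4s$. Let $R,R'$ be independent copies of $R_{2s}$. The set $R$ misses all these vertices with probability at most $e^{-2}$. If it contains some, then $R'$ misses all neighbours of the first one with probability at most $e^{-2}$. Hence $N_\emptyset(s)\le\Pr[R\cup R'\text{ is independent}]\le2e^{-2}<1/2$, a contradiction. Therefore $2m=\sum_vd_v\le4s\cdot n+n\cdot4s$. ∎

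We also use the following consequence of the union bound.

**Fact 1.** *If $t$ independent events each have probability at most $q$, then at least half of them occur with probability at most $(4q)^{t/2}$.*

### 2.2 Eliminating the Non-Edges

A *profile* $\pi$ consists of a number $a\ge1$, a set $H\subseteq V$, and numbers $a_v\ge a$ for $v\in H$. We put $a_v=a$ for $v\notin H$. The *weight* of $\pi$ is
$$w=a^2+\sum_{v\in H}a_v.$$
The profile *bounds* $v$ if $s_v\le a_v$, and it is *valid* if it bounds every vertex.

A valid profile is *$U$-tight* if

- $a\le3072s$;
- every $v\in H$ is heavy and has $a_v\le2n$;
- every $v\in H$ with $s_v\le U$ has $a_v\le256s_v$.

In such a profile, every $v\in H$ satisfies $a\le256s_v$ and $a_v\le\max(256,2n/U)\,s_v$. So by Lemma 2 a $U$-tight profile has weight
$$w=O\big(m(1+n/U)\big).\tag{1}$$
A $U$-tight profile is $U'$-tight for $U'\le U$, and a $2n$-tight profile is $U$-tight for all $U$.

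> **Eliminate**$(\pi,\lambda)$, where $\lambda\ge1$
>
> 1. Ask $\lceil128\lambda a^2\rceil$ independent queries $R_{8a}$.
> 2. For each $v\in H$, ask $\lceil16\lambda a_v\rceil$ independent queries $\{v\}\cup R_{8a_v}$.
> 3. Return the set $P$ of pairs that lie in no query answered NO.

**Lemma 3.** *Eliminate asks $O(\lambda w)$ queries in one round, and always $E\subseteq P$. A non-edge whose two endpoints are bounded by $\pi$ belongs to $P$ with probability at most $e^{-\lambda}$.*

*Proof.* Only the last claim needs proof. Name the endpoints $u,v$ so that $a_u\le a_v$, and so that $v\in H$ if either endpoint is in $H$. Put $x=8a_v$.

As $\{u,v\}$ is not an edge, $\{u,v\}\cup R_x$ is independent whenever both $\{u\}\cup R_x$ and $\{v\}\cup R_x$ are. By Lemma 1 this has probability at least $1-2(s_u+s_v)/x\ge1/2$.

If $v\notin H$, each query of step 1 therefore eliminates the pair with probability at least $1/(2x^2)=1/(128a^2)$. If $v\in H$, each query for $v$ in step 2 eliminates it with probability at least $1/(2x)=1/(16a_v)$. ∎

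The procedure **Verify**$(P)$ asks every pair of $P$ in one round and returns the pairs answered YES. After Eliminate it always returns $E$, whatever the profile was.

## 3 Estimating the Scales in One Round

This section develops the one-round procedures from which we build profiles.

### 3.1 Estimation in a Given Range

In this subsection $U\ge1$. An argument $U>2n$ is replaced by $2n$. This affects none of the guarantees, since all scales are at most $2n$.

> **Estimate**$(A,U)$
>
> 1. For each $x=1,2,4,\dots$ with $x\le16U$, ask $CL$ independent queries $A\cup R_x$.
> 2. Find the least $x$ for which at least $5/8$ of the answers are NO.
> 3. Return $\hat s_A=\min(x,2n)$, or $\hat s_A=2n$ if there is no such $x$.

**Lemma 4.** *Estimate asks $O(L\log(2U))$ queries, and w.h.p.*
$$s_A\le\hat s_A\le2n,\qquad\text{and}\qquad\hat s_A\le16s_A\ \text{ if }s_A\le U.\tag{2}$$

*Proof.* By Hoeffding's inequality, w.h.p. every observed fraction differs from $N_A(x)$ by less than $1/8$. Then no $x\le s_A$ is selected. If $s_A\le U$, some tested $x$ lies in $[8s_A,16s_A)$. It has $N_A(x)\ge3/4$ by Lemma 1, so it meets the condition in step 2. ∎

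A *random $x$-partition*, for an integer $x$, puts each vertex independently and uniformly into one of $x$ parts. To ask it is to ask all $x$ parts. The first part is distributed as $R_x$, and the part containing $v$ is distributed as $\{v\}\cup R_x$. So we can run Estimate for all $A$ at once.

> **EstimateAll**$(U)$
>
> 1. For each $x=1,2,4,\dots$ with $x\le16U$, ask $CL$ independent random $x$-partitions.
> 2. By the rule of Estimate, compute $\hat s$ from the first parts, and each $\hat s_v$ from the parts containing $v$.
> 3. Return the profile with $a=192\hat s$, $H=\{v:\hat s_v>a\}$, and $a_v=\hat s_v$ for $v\in H$.

> **Refine**$(\pi,(U_v)_{v\in H})$
>
> 1. For each $v\in H$ in parallel, replace $a_v$ by $\max(a,\text{Estimate}(\{v\},U_v))$.

**Lemma 5.**

1. *EstimateAll$(U)$ asks $O(UL)$ queries. Its profile is w.h.p. valid, and if $U\ge12s$ it is w.h.p. $U$-tight.*
2. *Refine asks $O(L\sum_{v\in H}\log(2U_v))$ queries. If $\pi$ is $U$-tight for some $U$, and $U_v\ge s_v$ for all $v\in H$, then the new profile is w.h.p. $2n$-tight.*

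*Proof.* The query bounds are immediate. In EstimateAll, a union bound shows that w.h.p. (2) holds for all $n+1$ sets $A$. This gives validity. Let $U\ge12s$. Then $\hat s\le16s$, so $a\le3072s$. A vertex that is not heavy has $s_v\le12s\le U$. Hence $\hat s_v\le192s\le a$, and $v\notin H$. The remaining conditions follow from (2).

In item 2, w.h.p. each new $a_v$ satisfies $s_v\le a_v\le\max(a,16s_v)\le256s_v$ and $a_v\le2n$. ∎

### 3.2 A Rough Estimate with High Confidence

We next find a range for $s_A$ with $O(\log n)$ queries in total. The tested densities are far apart, so the later ones need few repetitions.

> **Rough**$(A)$
>
> 1. For $j=1,\dots,L+4$, put $x_j=2^{j^2}$ and ask $t_j=\lceil CL/j^2\rceil$ independent queries $A\cup R_{x_j}$.
> 2. Level $j$ *passes* if at least half of its answers are NO. Let $J$ be the first level that passes.
> 3. Return $B=\min(2n,(J^2+2)x_J)$, or $B=2n$ if no level passes.

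**Lemma 6.** *Rough asks $O(L)$ queries, and w.h.p. $s_A\le B=O(s_A^{3/2})$.*

*Proof.* The number of queries is at most $2CL+L+4$. Lemma 1 and Fact 1 give two bounds.

- If $s_A\ge(j^2+2)x_j$, then $N_A(x_j)\le2^{-j^2}/4$. So level $j$ passes with probability at most $2^{-j^2t_j/2}\le n^{-C/2}$.
- If $8s_A\le x_j^{3/4}$, then $1-N_A(x_j)\le2^{-j^2/4}/4$. So level $j$ fails with probability at most $2^{-j^2t_j/8}\le n^{-C/8}$.

Thus w.h.p. all levels of the first kind fail and all levels of the second kind pass. The last level is of the second kind because $s_A\le2n$. Hence $J$ exists and $s_A\le B$.

If $J=1$, then $B\le6$. Otherwise level $J-1$ failed, so $x_{J-1}<(8s_A)^{4/3}$. Since $(J^2+2)2^{2J-1}=O(2^{(J-1)^2/8})$,
$$B\le(J^2+2)2^{2J-1}x_{J-1}=O\big(x_{J-1}^{9/8}\big)=O\big(s_A^{3/2}\big).\qquad∎$$

### 3.3 A Range for Every Vertex

We can afford Rough$(\{v\})$ for the vertices of $H$ only after $H$ is known, and waiting for that costs a round. The next procedure serves all vertices together. Its ranges may be much too large, but the cost of Refine depends only on their logarithms.

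> **Screen**
>
> 1. Let $X$ be the least power of two with $X\ge L$. For $x=2,4,\dots,X$, ask $r_x=\lceil L/x^2\rceil$ independent random $x$-partitions.
> 2. Level $x$ *passes for $v$* if at least half of the $r_x$ parts containing $v$ are answered NO.
> 3. For each $v$, return $U_v=Cx^3$, where $x$ is the first level that passes for $v$. If none passes, return $U_v=2n$.

**Lemma 7.** *Screen asks at most $5L$ queries, and*

1. *w.h.p. $s_v\le U_v$ for all $v$;*
2. *$\mathbf E[\log(2U_v)]=O(s_v)$ for every $v$.*

*Proof.* The number of queries is at most $\sum_x(L/x+x)\le L+2X\le5L$.

If $s_v>Cx^3$, then $N_v(x)\le2^{-Cx^2}$ by Lemma 1. By Fact 1, level $x$ then passes for $v$ with probability at most
$$\big(2^{2-Cx^2}\big)^{r_x/2}\le2^{-(C-1)x^2r_x/2}\le n^{-(C-1)/2}.$$
A union bound, together with $s_v\le2n$, proves item 1.

By Lemma 1 and Markov's inequality, level $x$ fails for $v$ with probability at most $4s_v/x$. So the number $f$ of levels that fail for $v$ has $\mathbf E[f]\le4s_v$. If some level passes, the first one is at most $2^{f+1}$, and then $\log(2U_v)\le\log(16C)+3f$. The probability that no level passes is at most $4s_v/X\le4s_v/L$. Therefore
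$$\mathbf E[\log(2U_v)]\le\log(16C)+12s_v+\frac{4s_v}{L}(L+2)=O(s_v).\qquad∎$$

## 4 Four- and Five-Round Learning – Upper Bounds

We can now prove the main result.

**Theorem 1.** *There are a four-round Monte Carlo algorithm with error probability $1/\mathrm{poly}(n)$ and a five-round Las Vegas algorithm that learn any graph without knowing $m$. Both run in polynomial time and ask $O(m\log(n^2/m))$ expected queries when $m\ge1$. They ask $O(\log n)$ queries when $m=0$.*

> **Learn**
>
> Round 1. $B\gets$ Rough$(\emptyset)$.
>
> *Sparse branch, taken if $B<n^{3/4}$:*
>
> - Round 2. $\pi\gets$ EstimateAll$(12B)$ and, in parallel, $(U_v)_{v\in V}\gets$ Screen.
> - Round 3. $\pi\gets$ Refine$(\pi,(U_v)_{v\in H})$.
> - Round 4. $P\gets$ Eliminate$(\pi,CL)$. The Monte Carlo algorithm outputs $P$.
> - Round 5. The Las Vegas algorithm outputs Verify$(P)$.
>
> *Dense branch, taken if $B\ge n^{3/4}$:*
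>
> - Round 2. $\pi\gets$ EstimateAll$(2n)$. Let $w$ be the weight of $\pi$.
> - Round 3. $P\gets$ Eliminate$(\pi,\ln(e+n^2/w))$.
> - Round 4. Both algorithms output Verify$(P)$.

*Proof.* The Las Vegas algorithm always ends with Verify, so it never errs.

Every estimate returned by Estimate is at most $2n$, so every profile that can occur has weight $O(n^2)$. Hence every execution asks $O(n^2L)$ queries and takes polynomial time. In particular, the executions in which some w.h.p. statement fails contribute $O(1)$ to the expected number of queries.

Let $\phi(x)=x\ln(e+n^2/x)$. This function is increasing, and $\phi(Kx)\le K\phi(x)$ for $K\ge1$. Since $m\le n^2/2$, we have $\phi(m)=\Theta(m\log(n^2/m))$. Round 1 asks $O(L)=O(\phi(1))$ queries. By Lemma 6 we may fix an outcome of this round with $s\le B=O(s^{3/2})$.

*Sparse branch.* By Lemma 2, $m\le4sn\le4n^{7/4}$. So $mL=O(\phi(m))$, and it is enough to show that each round costs $O(mL)$ in expectation.

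Round 2 asks $O(BL)=O(s^2L)=O(mL)$ queries. Since $12B\ge12s$, its profile is w.h.p. $12B$-tight.

In that event all vertices of $H$ are heavy. So the cost of round 3 is at most a constant times
$$L\sum_{v\text{ heavy}}\log(2U_v).$$
The set of heavy vertices is not random. By Lemmas 7 and 2, this quantity has expectation $O(L\sum_{v\text{ heavy}}s_v)=O(mL)$.

By Lemmas 7 and 5, the profile after round 3 is w.h.p. $2n$-tight. By (1) its weight is $O(m)$, so round 4 asks $O(mL)$ queries. By Lemma 3 and a union bound over the non-edges, w.h.p. $P=E$. Then the Monte Carlo output is correct, and round 5 asks $m$ queries.

*Dense branch.* Here $s=\Omega(\sqrt n)$, so $m=\Omega(n)$ by Lemma 2. Round 2 asks $O(nL)=O(\phi(n))=O(\phi(m))$ queries. Its profile is w.h.p. $2n$-tight. (Apply Lemma 5 with $U=24n\ge12s$, which gives the same procedure.) So $w=O(m)$ by (1), and round 3 asks $O(\phi(w))=O(\phi(m))$ queries. By Lemma 3, the expected number of queries in round 4 is at most
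$$m+\frac{n^2}{e+n^2/w}\le m+w=O(m).\qquad∎$$

The analysis in [AB19] bounds the number of queries with high probability. One more round gives that guarantee too.

**Theorem 2.** *There are a five-round Monte Carlo algorithm with error probability $1/\mathrm{poly}(n)$ and a six-round Las Vegas algorithm that do not know $m$ and ask $O((m+1)\log n)$ queries, both w.h.p. and in expectation.*

*Proof.* Always take the sparse branch, and omit Screen. After round 2, insert a round that computes $U_v\gets$ Rough$(\{v\})$ for every $v\in H$.

W.h.p. all vertices of $H$ are heavy, so the new round asks $O(|H|L)=O(mL)$ queries. By Lemma 6, w.h.p. $s_v\le U_v=O(s_v^{3/2})$ for all $v\in H$. Then Refine asks $O(L\sum_{v\in H}s_v)=O(mL)$ queries. For the other rounds, the bound $O(mL)$ was already proved w.h.p., without using $B<n^{3/4}$. ∎

## 5 Fewer Rounds – Lower Bounds

Here we show that both round numbers in Theorem 1 are optimal.

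Let $F\ge1$, and let $\gamma\ge1$ be an integer constant. An algorithm is *$(F,\gamma)$-bounded* if it asks at most $F(m+1)^\gamma$ expected queries on every graph on $[n]$, where $m$ is the number of edges of that graph.

**Theorem 3.** *An $(F,1)$-bounded Monte Carlo algorithm with one, two or three rounds has $F=\Omega(n^2)$, $\Omega(n^{2/3})$ or $\Omega(n^{1/4})$, respectively. An $(F,\gamma)$-bounded three-round Monte Carlo algorithm has $F=\Omega(n^{1/(2\gamma^2+\gamma+1)})$.*

**Theorem 4.** *An $(F,1)$-bounded Las Vegas algorithm with one, two, three or four rounds has $F=\Omega(n^2)$, $\Omega(n)$, $\Omega(n^{2/5})$ or $\Omega(n^{1/5})$, respectively. An $(F,\gamma)$-bounded four-round Las Vegas algorithm has $F=\Omega(n^{1/(2\gamma^3+\gamma^2+\gamma+1)})$.*

**Corollary 5.** *When $m$ is unknown, no three-round Monte Carlo algorithm and no four-round Las Vegas algorithm asks $(m+1)^{O(1)}n^{o(1)}$ expected queries.*

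### 5.1 Hiding a Star for Two Rounds

Fix an $(F,\gamma)$-bounded algorithm. We run it on several random targets with the same seed, which is independent of the targets. We identify a graph with its edge set.

Let $\mathcal Q_i(G)$ be the set of queries asked in the first $i$ rounds on target $G$. Two graphs *agree for $i$ rounds* if they produce the same queries and answers in those rounds. In that case they have the same $\mathcal Q_{i+1}$. The set $\mathcal Q_1$ does not depend on the target, and the empty target shows that $\mathbf E|\mathcal Q_1|\le F$.

For $1\le k\le n$, a *$k$-sample* contains each vertex independently with probability $k/n$. Its size is binomial with mean $k$, so for fixed $j$ the $j$-th moment of the size is $O(k^j)$. Let $K(Y)$ be the clique on $Y$. Let $S(v,Z)$ be the star that joins $v$ to the vertices of $Z\setminus\{v\}$.

**Lemma 8.** *Let $\mathcal Q$ be a random set of queries, $Y$ a $k$-sample, and $u,v$ uniformly random vertices.*

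1. *If $\mathcal Q,Y,v$ are independent, then*
$$\Pr[\exists Q\in\mathcal Q:\ v\in Q,\ |Q\cap Y|\le2]\le3\,\mathbf E|\mathcal Q|/k.$$
2. *If $\mathcal Q,Y,u,v$ are independent, then*
$$\Pr[\exists Q\in\mathcal Q:\ u,v\in Q,\ |Q\cap Y|\le2]\le9\,\mathbf E|\mathcal Q|/k^2.$$

*Proof.* Fix $Q$ and put $\mu=|Q|k/n$. Then
$$\Pr[|Q\cap Y|\le2]\le4\,\mathbf E\big[2^{-|Q\cap Y|}\big]=4\Big(1-\frac k{2n}\Big)^{|Q|}\le4e^{-\mu/2}.$$
A random vertex lies in $Q$ with probability $\mu/k$. For all $\mu\ge0$ we have $4\mu e^{-\mu/2}\le3$ and $4\mu^2e^{-\mu/2}\le9$. Sum over $Q\in\mathcal Q$ and take expectations. ∎

Let $D$ be a large constant. The constants in the bounds $O(1/D)$ and in the moment bounds below depend only on $\gamma$. The constants in the final bounds on $F$ may also depend on $D$. Put
$$k=DF,\qquad d=DFk^{2\gamma}.$$
Choose independently a $k$-sample $Y$, a $d$-sample $Z$ and a uniformly random vertex $v$. Define
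$$G_0=K(Y),\qquad G_1=G_0\cup S(v,Z).$$
We use $G_0$ only when $k\le n$, and $G_1$ only when $d\le n$. By the moment bound and $k^2\le d$, for every $i$,
$$\mathbf E|\mathcal Q_i(G_0)|=O(Fk^{2\gamma}),\qquad\mathbf E|\mathcal Q_i(G_1)|=O(Fd^\gamma).\tag{3}$$

**Lemma 9.** *Each of the following holds with probability $1-O(1/D)$.*

1. *For all $W\subseteq V$, the graphs $G_0$ and $G_0\cup S(v,W)$ agree for one round.*
2. *For all $W\subseteq V$, the graphs $G_1$ and $G_1\cup S(v,W)$ agree for two rounds.*

*Proof.* Adding edges at $v$ does not change the answer to a query that omits $v$.

By Lemma 8, with probability at least $1-3/D$, every query of $\mathcal Q_1$ that contains $v$ also contains an edge of $G_0$. Such a query is answered YES for every $W$. This proves item 1.

In this event, $G_1$ and all the graphs $G_1\cup S(v,W)$ agree with $G_0$ for one round. So on all of them the queries of the first two rounds are $\mathcal Q_2(G_0)$. This set depends only on the seed and $Y$, and is therefore independent of $(v,Z)$. By Lemma 8 and (3), with probability $1-O(Fk^{2\gamma}/d)=1-O(1/D)$, each of its queries that contains $v$ also contains a vertex of $Z\setminus\{v\}$. Such a query is again answered YES for every $W$. ∎

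### 5.2 Lower Bound for Monte Carlo Algorithms

*Proof of Theorem 3.* Let $r$ be the number of rounds. Let $T$ be the empty graph if $r=1$, the graph $G_0$ if $r=2$, and the graph $G_1$ if $r=3$. We may assume $k\le n/D$ if $r=2$, and $d\le n/D$ if $r=3$, since otherwise the claimed bound on $F$ already holds.

Choose an $(n/2)$-sample $W$ and a uniformly random vertex $u$, independently of everything else. Put
$$T'=T\cup S(v,W),\qquad T''=T\cup S(v,W\triangle\{u\}).$$
Consider three events.

- The algorithm is correct on both $T'$ and $T''$. This has probability at least $1/3$.
- $T'\ne T''$. This fails only if $u=v$ or $\{u,v\}\in T$, which has probability at most $1/n+2/D$.
- Both graphs agree with $T$ for $r-1$ rounds. By Lemma 9 this has probability $1-O(1/D)$. For $r=1$ it holds trivially.

For large $D$, all three occur with probability at least $1/4$. When they do, the queries on both graphs are $\mathcal Q_r(T)$, and one of these queries has different answers on the two graphs.

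The graphs differ only in the pair $\{u,v\}$, so this query contains $u$ and $v$. It contains no vertex of $W\setminus\{u,v\}$, since it would otherwise be answered YES in both. Hence
$$\Pr[\exists Q\in\mathcal Q_r(T):\ u,v\in Q,\ |Q\cap W|\le2]\ge1/4.\tag{4}$$

For $r\le2$, the set $\mathcal Q_r(T)$ is independent of $(u,v,W)$. Lemma 8(2) and (4) give $\mathbf E|\mathcal Q_r(T)|=\Omega(n^2)$. For $r=1$ this yields $F=\Omega(n^2)$. For $r=2$ and $\gamma=1$, together with (3), it yields $F^3=\Omega(n^2)$.

For $r=3$, the set $\mathcal Q_3(G_1)$ is independent of $(u,W)$. Lemma 8(1), applied to $u$ and $W$, gives $\mathbf E|\mathcal Q_3(G_1)|=\Omega(n)$. By (3),
$$n=O(Fd^\gamma)=O\big(F^{2\gamma^2+\gamma+1}\big).$$
For $\gamma=1$ the exponent is $4$. ∎

### 5.3 Lower Bound for Las Vegas Algorithms

Let $P_i(G)$ be the set of pairs that lie in no query answered NO during the first $i$ rounds on $G$.

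**Lemma 10.** *An $r$-round Las Vegas algorithm satisfies $|\mathcal Q_r(G)|\ge|P_{r-1}(G)|$ for every $G$.*

*Proof.* Fix the seed and view $P=P_{r-1}(G)$ as a graph. It contains $G$. Every query answered NO in the first $r-1$ rounds on $G$ is independent in $P$. So $P$ and $G$ agree for $r-1$ rounds, and $\mathcal Q_r(P)=\mathcal Q_r(G)$.

For each $e\in P$, the algorithm distinguishes $P$ from $P\setminus\{e\}$. Hence some query of $\mathcal Q_r(P)$ contains $e$ and no other pair of $P$. These queries are distinct for distinct $e$. ∎

*Proof of Theorem 4.* Throughout, $u$ is a uniformly random vertex that is independent of everything else.

*One round.* Lemma 10, applied to the empty graph, gives $F\ge\binom n2$.

*Two rounds, $\gamma=1$.* Put $\ell=D\sqrt F$. We may assume $\ell\le n$. Let $G$ be the clique on an $\ell$-sample, and let $v$ be an independent random vertex. A query answered NO meets the sample in at most one vertex. By Lemma 8(2), $\{u,v\}\in P_1(G)$ with probability at least $1-9/D^2-1/n\ge1/2$. So $\mathbf E|P_1(G)|=\Omega(n^2)$, and Lemma 10 gives $n^2=O(F\ell^2)=O(F^2)$.

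*Three rounds, $\gamma=1$.* Put $h=\lceil\sqrt F\rceil$ and $\ell=Dk\sqrt F$, so that $h\ell\le2k^2$. We may assume $\ell\le n/4$, since otherwise $F=\Omega(n^{2/3})$. Then also $h,k\le n/4$.

Choose random vertices $v_1,\dots,v_h$ and $\ell$-samples $Z_1,\dots,Z_h$, independently of each other and of $Y$. Let
$$G=G_0\cup\bigcup_{j=1}^hS(v_j,Z_j),\qquad G^{(i)}=G_0\cup\bigcup_{j\ne i}S(v_j,Z_j).$$
On each of these graphs the expected number of queries is $O(Fk^2)$.

Fix $i$. By Lemma 8(1), with probability at least $1-3/D$, every first-round query containing $v_i$ contains an edge of $G_0$. Then $\mathcal Q_2(G)=\mathcal Q_2(G^{(i)})$. The set $\mathcal Q_2(G^{(i)})$ is independent of $(u,v_i,Z_i)$. Moreover, a query that contains $v_i$ and is independent in $G$ meets $Z_i$ in at most one vertex. By Lemma 8(2), the probability that $u$ and $v_i$ lie in a common query answered NO in the first two rounds on $G$ is at most
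$$3/D+O(Fk^2/\ell^2)=O(1/D).$$

The probability that $v_i$ equals $u$ or another centre is at most $h/n\le1/4$. So with probability at least $1/2$, the vertex $v_i$ differs from the other centres and $\{u,v_i\}\in P_2(G)$. Summing the degrees in $P_2(G)$ of the centres that occur only once, we get $2\,\mathbf E|P_2(G)|\ge hn/2$. Lemma 10 gives $hn=O(Fk^2)=O(F^3)$, and thus $n=O(F^{5/2})$.

*Four rounds, any $\gamma$.* Put $\ell=DFd^\gamma$. We may assume $\ell\le n$, since otherwise the claim holds. Let $W$ be an independent $\ell$-sample, and let $G=G_1\cup S(v,W)$.

By Lemma 9, $\mathcal Q_3(G)=\mathcal Q_3(G_1)$ with probability $1-O(1/D)$. The set $\mathcal Q_3(G_1)$ is independent of $(u,W)$. A query that contains $v$ and is independent in $G$ meets $W$ in at most one vertex. By (3) and Lemma 8(1), applied to $u$ and $W$,
$$\Pr[\{u,v\}\in P_3(G)]\ge1-O(1/D)-O(Fd^\gamma/\ell)-1/n\ge1/2.$$
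Since $u$ is independent of $(v,P_3(G))$, this gives $\mathbf E|P_3(G)|\ge n/2$. By Lemma 10 and the moment bound,
$$n=O(F\ell^\gamma)=O\big(F^{2\gamma^3+\gamma^2+\gamma+1}\big).$$
For $\gamma=1$ the exponent is $5$. ∎

## 6 Fewer Rounds – Upper Bounds

Finally we show that, for $\gamma=1$, the exponents in Theorems 3 and 4 are exact. For one round it is enough to ask all pairs.

**Theorem 6.** *When $m$ is unknown, $O((m+1)F\log n)$ expected queries suffice in each of the following cases.*

1. *Monte Carlo with error probability $1/\mathrm{poly}(n)$: two rounds with $F=n^{2/3}$, and three rounds with $F=n^{1/4}$.*
2. *Las Vegas: two rounds with $F=n$, three rounds with $F=n^{2/5}$, and four rounds with $F=n^{1/5}$.*

The algorithms with three and four rounds share their first round, which we call **Start**$(F)$. It runs EstimateAll$(F)$ and, in parallel, $\sigma\gets$ Estimate$(\emptyset,2n)$. For $F\ge L$ it asks $O(FL)$ queries, and w.h.p. $s\le\sigma\le16s$. If $12\sigma\le F$, its profile is $F$-tight, except with the failure probability allowed in Lemmas 4 and 5.

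**Lemma 11.** *Let $L\le F\le n$. There is a two-round procedure that w.h.p. asks $O(mFL)$ queries and returns an $F^3$-tight profile.*

*Proof.* Run Start$(F)$. If $12\sigma\le F$, apply Refine with all $U_v=2n$. This asks $O(|H|L^2)=O(mL^2)$ queries and gives a $2n$-tight profile.

Otherwise run EstimateAll$(U)$ with $U=144F\sigma^2$. We have $U\ge F^3$ and $U\ge12s$, so the profile is $F^3$-tight. The cost is $O(Fs^2L)=O(mFL)$. ∎

**Lemma 12.** *In each of the following cases, two more rounds learn $G$ and w.h.p. ask the stated number of queries. The output is correct even if the hypothesis fails.*

1. *Given a $U$-tight profile and $M\ge U$: $O(mLM/U+mn/M)$ queries.*
2. *Given a number $M\ge12s$: $O(M^2L+m+mn/M)$ queries.*

*Proof.* In case 1, replace $a_v$ by $\max(a,\min(a_v,M))$ for each $v\in H$. The new value is at most $256s_v$ if $s_v\le U$. Otherwise it is at most $\max(a,M)\le\max(256,M/U)\,s_v$. So the new profile has weight $O(mM/U)$. In case 2, take $a=M$ and $H=\emptyset$, which has weight $M^2$.

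In both cases, a vertex that the profile does not bound is heavy and has $s_v>M$. By Lemma 2 there are at most $6m/M$ such vertices. Run Eliminate with $\lambda=CL$ and then Verify. By Lemma 3, w.h.p. $|P|\le m+6mn/M$. ∎

*Proof of Theorem 6.* Every execution below asks $O(n^3L)$ queries, so it is enough to prove the query bounds w.h.p. Both Monte Carlo algorithms end by outputting Eliminate$(\pi,CL)$. This is w.h.p. correct when $\pi$ is valid.

*Monte Carlo, two rounds.* Let $\pi\gets$ EstimateAll$(F)$, which is w.h.p. valid. If $12s\le F$, its weight is $O(mn^{1/3})$ by (1). Otherwise $m=\Omega(n^{4/3})$ by Lemma 2, and the weight is $O(n^2)=O(mF)$.

*Monte Carlo, three rounds.* Take $\pi$ from Lemma 11. By (1) its weight is $O(m(1+n/F^3))=O(mF)$.

*Las Vegas, two rounds.* Run the procedure of Lemma 12(2) with $M=\sqrt n$. If $12s\le\sqrt n$, it asks $O(nL+m\sqrt n)$ queries. Otherwise $m=\Omega(n)$, and it asks $O(nL+n^2)=O(mn)$ queries.

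*Las Vegas, three rounds.* Run Start$(F)$. If $12\sigma\le F$, apply Lemma 12(1) with $U=F$ and $M=F^2$. This asks $O(mFL+mn/F^2)=O(mFL)$ queries. Otherwise apply Lemma 12(2) with $M=12\sigma\sqrt F$. Here $M\ge12s$, $M^2=O(mF)$ and $M>F^{3/2}=n/F$, so the cost is again $O(mFL)$.

*Las Vegas, four rounds.* Take the profile from Lemma 11, and apply Lemma 12(1) with $U=F^3$ and $M=F^4$. The cost is $O(mFL+mn/F^4)=O(mFL)$. ∎

## 7 Open Problems

1. Close the $O(\log n)$ gaps between Theorem 6 and Theorems 3 and 4.
2. Theorem 2 spends one more round than Theorem 1 to make the query bound hold with probability $1-1/\mathrm{poly}(n)$. Is this round necessary?
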